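# POLICY OPTIMIZATION WITH A DIMENSION-FREE NUMBER OF POLICY SWITCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning (RL) with general function approximation can attain $\sqrt K$ regret over $K$ episodes while rarely switching policies, but the known switch counts grow at least linearly with the eluder dimension. We show that, under value closedness, the count need not depend on the function class at all. With horizon $H$ and $A$ actions, a policy optimization algorithm with least-squares critics attains $\tilde O(\sqrt K)$ regret using $O(H\log A\log\log K)$ policies, deployed at times fixed in advance. A variance-aware version uses $O(H\log A\log^2K)$ policies and has leading regret $\tilde O(\sqrt{\mathfrak s\log\mathcal N\cdot H^3K})$. Here $\mathcal N$ is the covering number of the class and $\mathfrak s$ is its star number, which is at most its eluder dimension. This matches the best eluder-based rate known for fully adaptive algorithms. Since $\Omega(H/\log(HK))$ policies are necessary, the switching cost is $H$ up to logarithmic factors.

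## 1 INTRODUCTION

In practice, policy optimization alternates between collecting a large batch with a stochastic policy and updating that policy (Schulman et al., 2017). The number of batches is usually far smaller than the number of parameters in the critic.

Existing theory for general function approximation does not cover this regime. The paper *Provably Efficient Policy Optimization with Rare Policy Switches*, cited below as OPORS, studies a value-closed class with eluder dimension $d_E$ and covering number $\mathcal N$. Following Kong et al. (2021), it switches $\tilde O(Hd_E\log\mathcal N)$ times. Its stated regret is $\tilde O(d_g^3H^{5/2}\sqrt K)$, where $d_g$ bounds $d_E$ and the log covering numbers. The value-based method of Zhao et al. (2024) attains leading regret $\tilde O(\sqrt{d_E\log\mathcal N\cdot H^3K})$ with $\tilde O(Hd_E)$ switches, for a weighted version of $d_E$. These algorithms switch whenever a new direction of the class has been learned, so their switch bounds scale with the number of directions. This leads us to ask:

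> **Q**: *Must a richer function class require more rounds of interaction, or only more data in each round?*

We prove that more data per round is enough. The main tool is a Hölder-type inequality for policies that choose each action in proportion to a high power of its uncertainty. Our contributions are the following.

- We propose *Policy Optimization with Power weights and Scheduled switches* (POPS). It deploys $O(H\log A\log\log K)$ Markov policies and attains $\tilde O(\sqrt K)$ regret (Theorem 3.1). We know of no earlier $\sqrt K$ guarantee in this setting whose switch count is polylogarithmic in $K$ and independent of the class.
- A variance-aware version attains leading regret $\tilde O(\sqrt{\mathfrak s\log\mathcal N\cdot H^3K})$ with $O(H\log A\log^2K)$ policies (Theorem 4.1). It needs no cover of the policies, the bonuses or the state-action space.
- Both switch counts are optimal up to logarithmic factors, even among algorithms that choose their switching times adaptively (Proposition 3.2).

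## 2 PRELIMINARIES

**Notations.** We write $y_+=\max\{y,0\}$ and $[y]_{[a,b]}=\max\{\min\{y,b\},a\}$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides polylogarithmic factors in $A,H,K,1/\delta$. Relations between functions are pointwise.

**Problem Formulation.** An episodic MDP has states $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. The transitions $P_h$ and the deterministic rewards $r_h\in[0,1]$ are unknown. For $z=(s,a)$, let $P_hV(z)$ and $\mathbb V_hV(z)$ be the mean and variance of $V(s')$ under $s'\sim P_h(\cdot\mid z)$. State functions with subscript 1 are evaluated at $s_1$.

The agent plays $K\ge16$ episodes with possibly stochastic policies $\pi^1,\dots,\pi^K$. A switch occurs when $\pi^{k+1}\ne\pi^k$. With the usual value functions $V^\pi,V^*,Q^*$,

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big).$$

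The agent knows a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H+1]$. We assume that all functions are measurable and that least-squares minima are attained. The next two assumptions are among those of OPORS and originate in Wang et al. (2020).

**Assumption 1** (Value closedness). *$r_h+P_hV\in\mathcal F$ for every $h$ and every $V:\mathcal S\to[0,H]$.*

**Assumption 2** (Covering number). *$\mathcal F$ has a $1/K$-cover $\mathcal C\subseteq\mathcal F$ in the supremum norm, of size $\mathcal N$.*

**Definition 1** (Star number; cf. Foster et al., 2021). *A pair $z$ is $\eta$-independent of a list $Y$ if some $\Delta\in\mathcal F-\mathcal F$ satisfies $\sum_{y\in Y}\Delta(y)^2\le\eta^2$ and $|\Delta(z)|>\eta$. The star number $\mathfrak s$ is the largest length of a list in which, for some $\eta\ge1/K$, each element is $\eta$-independent of all the others. We take $\mathfrak s\ge1$.*

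The eluder dimension requires independence only from predecessors, so $\mathfrak s\le\dim_E(\mathcal F,1/K)$.

**Widths.** Let $Z$ be a dataset of pairs $z_j$ with *variance proxies* $v_j\in(0,H^2]$. Define

$$\mathrm{dist}_Z(\Delta)=\sum_j\frac{\Delta(z_j)^2}{v_j+H|\Delta(z_j)|},\qquad \mathrm{wd}_Z(z;R)=\sup\{|\Delta(z)|:\Delta\in\mathcal F-\mathcal F,\ \mathrm{dist}_Z(\Delta)\le R\}.$$

**Parameters.** For a failure probability $\delta\in(0,1)$, set

$$p=\lceil H\log_2A\rceil+1,\qquad \rho=A^{1/p},\qquad \ell=20\ln(2HK),$$

$$\iota=\ln(11HK\mathcal N^3/\delta),\qquad \beta=16\iota+5,\qquad D=\mathfrak s\ell\beta.$$

Note that $\rho^H\le2$. Both algorithms halt after $K$ episodes, and neither needs to know $\mathfrak s$.

## 3 LEAST-SQUARES CRITICS

### 3.1 ALGORITHM: POPS

The algorithm maintains an estimate $Q_h$ of $Q_h^*$, an uncertainty $w_h>0$ and active action sets $\mathcal A_h(s)$. These determine

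$$q_h(s,a)=w_h(s,a)\mathbf 1\{a\in\mathcal A_h(s)\},\qquad \Phi_h(s)=\|q_h(s,\cdot)\|_p,\qquad V_h(s)=\max_{a\in\mathcal A_h(s)}Q_h(s,a),$$

with $\Phi_{H+1}=V_{H+1}=0$. Primes denote updated quantities.

---

**Algorithm 1** POPS

1. Set $Q_h=0$, $w_h=H\rho^{H-h}$, $\mathcal A_h(s)=\mathcal A$, $M=\max\{4,K/(pH)\}$ and $\lambda=1-1/(2p)$.
2. **For** round $t=1,2,\dots$, with $m_t=\lceil M^{1-\lambda^{t-1}/2}\rceil$:
   - Run $\pi_h(a\mid s)\propto q_h(s,a)^{p-1}$ for $H$ groups of $m_t$ episodes. Let $Y_h$ be the step-$h$ transitions of group $h$.
   - **For** $h=H,\dots,1$:
     - Fit $f^0,f^1,f^2\in\mathcal F$ by least squares on $Y_h$ to the labels $r$, $\ r+\Phi'_{h+1}(s')/2$ and $r+V'_{h+1}(s')$.
     - Set $\omega_h(z)=1/K+\sup\{|\Delta(z)|:\Delta\in\mathcal F-\mathcal F,\ \sum_{y\in Y_h}\Delta(y)^2\le H^2\beta\}$.
     - Set $\tilde w=2(f^1-f^0)_++5\omega_h$.
     - Set $(w_h',Q_h')=(\tilde w,\min\{f^2,H\})$ where $\tilde w<w_h$, and $(w_h',Q_h')=(w_h,Q_h)$ elsewhere.
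     - Set $\mathcal A'_h(s)=\{a\in\mathcal A_h(s):(Q_h'+w_h')(s,a)\ge\max_{\bar a\in\mathcal A_h(s)}(Q_h'-w_h')(s,\bar a)\}$.
   - Replace each quantity by its primed version.

---

**Value Function Estimation.** The regression targets at step $h$ depend only on earlier rounds and on groups $h+1,\dots,H$. They are therefore independent of $Y_h$ given the past, and no covering of value functions is needed. This splitting follows Liu et al. (2023). The only oracles are least squares and width evaluation, both of which OPORS also uses.

**Policy Update.** On surviving actions the update is multiplicative: $\pi_h'\propto\pi_h\cdot(w_h'/w_h)^{p-1}$. As in OPORS, it runs backward and uses the critic just computed for the later steps. Unlike in OPORS, it responds to the *relative* change in uncertainty, and rewards act through elimination.

### 3.2 REGRET ANALYSIS

**Theorem 3.1** (Regret bound of POPS). *Algorithm 1 deploys $O(H\log A\log\log K)$ Markov policies, at times that depend only on $A,H,K$. Under Assumptions 1 and 2, with probability at least $1-\delta$,*

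$$\mathrm{Regret}(K)\lesssim p^{3/2}H^{7/2}\sqrt{DK}\,\log\log K=\tilde O\big(H^5\sqrt{\mathfrak s\log\mathcal N\cdot K}\big).$$

**Proposition 3.2** (Switching lower bound). *There is a family of MDPs with two states and two actions, sharing a value-closed class with $\mathfrak s\le4$, with the following property. Every algorithm that deploys at most $H/\lceil\log_2(4HK)\rceil$ policies has expected regret at least $3K/4$ on some member of the family.*

**Discussion of Theorem 3.1.** The class affects the regret, but it affects neither the number of switches nor their timing. Randomized policies are essential: with deterministic policies, even a $d$-armed bandit requires $\Omega(d)$ switches. Proposition 3.2 uses the standard combination lock (cf. Zhang et al., 2022), and we include its proof to cover adaptive switching times.

### 3.3 PROOF SKETCH

Consider any functions $w_h>0$ and $0\le q_h\le w_h$ such that $\Phi_h(s)=\|q_h(s,\cdot)\|_p>0$, and put $\Phi_{H+1}=0$. Their *power weights* are

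$$x_h(a\mid s)=\frac{q_h(s,a)^p}{\rho\,\Phi_h(s)^{p-1}\,w_h(s,a)}.\tag{1}$$

Hölder's inequality gives $\sum_aq_h^{p-1}\le\rho\Phi_h^{p-1}$, so $\sum_ax_h\le1$. Thus $x$ generates a sub-probability measure on the pairs at each step. A policy *dominates* $x$ if its occupancy measure is at least this measure at every step.

**Lemma 3.3** (Progress). *Let $(w,q)$ and $(w',q')$ be as above, with $w'\le w$ and $q'\le qw'/w$. Suppose that nonnegative functions $b,b',\sigma,\chi$ and a number $\gamma\ge0$ satisfy, for all $h$,*

$$w_h\ge b_h+P_h\Phi_{h+1},\qquad w_h'\le b_h'+P_h\Phi'_{h+1}+\chi_h,\qquad (b_h')^p\le b_h^{p-1}(\gamma b_h+\sigma_h).$$

*Then every policy $\pi$ that dominates the power weights of $(w,q)$ satisfies*

$$\Phi_1'\le\Phi_1^{1-1/p}\Big(\gamma\Phi_1+2\,\mathbb E_\pi\sum_{h=1}^H(\sigma_h+p\chi_h)\Big)^{1/p}.$$

In Algorithm 1, the left side bounds the remaining uncertainty of *all* surviving policies. The right side involves estimation errors only under the policy that collected the batch. Controlling those errors is a supervised learning problem.

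**Lemma 3.4** (On-policy width). *Let $Z$ consist of $n\le K$ independent draws from $\mu$, with proxies given by a fixed function $v$ taking values in $(0,H^2]$. For $c\in(0,1]$, with probability at least $1-3e^{-\iota}$,*

$$\mathbb E_{z\sim\mu}\mathrm{wd}_Z(z;c\beta)\lesssim\sqrt{cD\,\mathbb E_\mu v/n}+DH/n.$$

Together, the lemmas show that each round moves $\ln\Phi_1$ a $1/p$ fraction of the way toward the logarithm of its statistical error. The class determines that error, but not the fraction. Appendices B, C and E give the proofs.

## 4 VARIANCE-AWARE CRITICS

We now remove the excess powers of $H$ from the leading term.

### 4.1 ALGORITHM: V-POPS

**Regression.** For a dataset $Z$ of step-$h$ transitions and $V:\mathcal S\to[0,H]$, define

$$\mathrm{Fit}(Z,V)\in\arg\min_{f\in\mathcal C}\max_{\Delta\in\mathcal C-\mathcal C}\sum_j\frac{\Delta(z_j)}{v_j+H|\Delta(z_j)|}\Big(r_j+V(s_j')-f(z_j)-\frac{\Delta(z_j)}4\Big).\tag{2}$$

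**Policy Update.** Each phase freezes an estimate $Q_h$ and its gaps $g_h=V_h-Q_h$, where $V_h=\max_aQ_h$. We now put

$$q_h=(w_h-g_h)_+,\qquad \Phi_h(s)=\|q_h(s,\cdot)\|_p.$$

All state functions vanish at step $H+1$. The deployed policy chooses $a$ with the probability $x_h(a\mid s)$ in (1). With the remaining probability it stops exploring, and acts greedily for $Q$ from the current step until the episode ends. It therefore uses one bit of memory and dominates $x$.

---

**Algorithm 2** V-POPS

1. Set $\kappa=1000\ell$, $B=4\kappa H^2$ and $Q_h=0$. Set error bounds $\zeta_h=1$ and variance estimates $u_h=0$.
2. **For** phase $j=0,1,\dots$:
   - Reset $b_h=2\kappa H$ and $w_h=2\kappa H\sum_{k=0}^{H-h}\rho^k$.
   - **For** stage $i=0,\dots,j$, repeat the following round $4p$ times, with $m=2^i$:
     - Run the current policy for $Hm$ main episodes and $H$ side groups of $m$ episodes.
     - Let $Z_h$ be the step-$h$ transitions of the main episodes, with proxies $v_h=\min\{H^2,8u_h+12Hw_h\}$.
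     - Let $Y_h$ be the step-$h$ transitions of side group $h$, with proxies $H^2w_h/B$.
     - **For** $h=H,\dots,1$, set
       $$\sigma_h=\kappa\,\mathrm{wd}_{Z_h}(\cdot;\beta/p)+4\zeta_h+1/K,\qquad b_h'=[\sigma_h]_{[(1-1/p)b_h,\;b_h]},$$
       $$\hat w=\big(\mathrm{Fit}(Y_h,H\Phi'_{h+1}/B)-\mathrm{Fit}(Y_h,0)\big)_++2\,\mathrm{wd}_{Y_h}(\cdot;\beta),$$
       $$w_h'=\min\{w_h,\ b_h'+(B/H)\hat w\}.$$
     - Replace $(b,w)$ by $(b',w')$.
   - **For** $h=H,\dots,1$:
     - Pool all the datasets $Z_h$ of this phase, keeping their proxies.
     - Let $f^0,f^1,f^2$ be the fits on the pooled data for the targets $0$, $V^+_{h+1}$ and $(V^+_{h+1})^2/H$.
     - Set $Q_h^+=\min\{f^1,H-h+1\}$, $\ V_h^+=\max_aQ_h^+$ and $\zeta_h^+=3b_h/\kappa$.
     - Set $u_h^+=\big(H(f^2-f^0)-([f^1-f^0]_{[0,H]})^2\big)_+$.
   - Replace $(Q,\zeta,u)$ by $(Q^+,\zeta^+,u^+)$.

---

### 4.2 REGRET ANALYSIS

**Theorem 4.1** (Regret bound of V-POPS). *Algorithm 2 deploys $O(H\log A\log^2K)$ policies, at times that depend only on $A,H,K$. Under Assumptions 1 and 2, with probability at least $1-\delta$,*

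$$\mathrm{Regret}(K)\lesssim\ell^2\sqrt{DH^3K}+\ell^6p^3H^5D=\tilde O\Big(\sqrt{\mathfrak s\log\mathcal N\cdot H^3K}+\mathfrak s\log\mathcal N\cdot H^8\Big).$$

**Discussion of Theorem 4.1.** Compared with OPORS, the leading term falls from $d_g^3H^{5/2}\sqrt K$ to at most $d_gH^{3/2}\sqrt K$, and the switch count falls from $\tilde O(d_g^2H)$ to $\tilde O(H)$. Compared with Zhao et al. (2024), we keep the leading rate, replace the eluder dimension by the star number, and remove the dimension from the switch count.

The leading term does not involve $A$. Linear MDPs have $\mathfrak s,\log\mathcal N=\tilde O(d)$ (Russo & Van Roy, 2013), so this term matches the $\Omega(d\sqrt{H^3K})$ lower bound of Zhou et al. (2021), whose instance has exponentially many actions.

We do not claim that (2) can be computed efficiently. Both theorems use a fixed initial state. With adversarial contexts, even linear bandits need a number of switches that grows with the dimension (Ruan et al., 2021).

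### 4.3 PROOF SKETCH

Elimination loses a factor of $H$ because a surviving policy can be slightly suboptimal at every step. The weights (1) avoid this by stopping more often at actions whose gap is large relative to their uncertainty. Write $G(\pi)=\mathbb E_\pi\sum_hg_h$.

**Lemma 4.2** (Cost of exploration). *If $P_h\Phi_{h+1}\le w_h\le B$ and $\Phi_h\le B$ for all $h$, then the deployed policy satisfies $G(\pi)\le\Phi_1\ln(eB/\Phi_1)$.*

A second loss comes from spreading the data over about $p$ rounds. Algorithm 2 anticipates pooling by using the small radius $\beta/p$, while allowing the bonus to shrink by only a factor $1-1/p$ per round. An error function of pooled distance at most $\beta$ violates the small radius in fewer than $p$ rounds. The final bonus therefore still dominates the pooled estimation error. Lemma 3.3 with $\gamma=1/e$ shows that this slow decay suffices for progress. Appendix D gives the proof.

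## 5 CONCLUSION

For value-closed classes with finitely many actions and a fixed initial state, $\tilde\Theta(H)$ policy deployments are necessary and sufficient for $\sqrt K$ regret. The schedule can be fixed before the class is known, and the best known eluder-based leading rate is retained. It remains open whether the same holds under Bellman completeness alone, and whether Theorem 4.1 can be achieved with least-squares oracles.

## REFERENCES

- Aden-Ali, Cherapanamjeri, Shetty, Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
- Agarwal, Jin, Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
- Azar, Osband, Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. IHP, 2006.
- Cesa-Bianchi, Dekel, Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.
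- Cesa-Bianchi, Lugosi. Potential-based algorithms in on-line prediction and game theory. Machine Learning, 2003.
- Dam, Klink, D'Eramo, Peters, Pajarinen. Generalized mean estimation in Monte-Carlo tree search. IJCAI, 2020.
- Even-Dar, Mannor, Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- Foster, Rakhlin, Simchi-Levi, Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021.
- He, Zhao, Zhou, Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
- Hu, Qian, Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.
- Huang, Chen, Zhao, Qin, Jiang, Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. ICLR, 2022.
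- Kong, Salakhutdinov, Wang, Yang. Online sub-sampling for reinforcement learning with general function approximation. Preprint, 2021.
- Liu, Weisz, György, Jin, Szepesvári. Optimistic natural policy gradient. arXiv:2305.11032, 2023.
- OPORS. Provably efficient policy optimization with rare policy switches. Manuscript.
- Qiao, Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. ICLR, 2023.
- Ruan, Yang, Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.
- Russo, Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- Schulman, Wolski, Dhariwal, Radford, Klimov. Proximal policy optimization algorithms. Preprint, 2017.
- Simchi-Levi, Xu. Bypassing the monster. Mathematics of Operations Research, 2022.
- Tan, Fan, Wei. Actor-critics can achieve optimal sample efficiency. arXiv:2505.03710, 2025.
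- Wang, Salakhutdinov, Yang. Reinforcement learning with general value function approximation. NeurIPS, 2020.
- Xiong, Wang, Yang. A general framework for sequential decision-making under adaptivity constraints. Preprint, 2023.
- Zhang, Jiang, Zhou, Ji. Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS, 2022.
- Zhao, He, Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. NeurIPS, 2024.
- Zhou, Gu, Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

# A ADDITIONAL RELATED WORKS

**RL with Few Deployments.** Dimension-free batch counts are known for contextual bandits (Simchi-Levi & Xu, 2022) and tabular MDPs (Zhang et al., 2022). They are also known for exploration in linear MDPs under reachability (Huang et al., 2022; Qiao & Wang, 2023). Hu et al. (2026) use $O(H\log\log K)$ oracle calls in a model-based linear setting, with $\tilde O(K^{3/4})$ regret. Xiong et al. (2023) work under assumptions weaker than value closedness, with a switch count linear in their dimension.

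**Policy Optimization.** Liu et al. (2023) introduced the control of on-policy uncertainty with fresh batches that we use here. Their method needs order $\epsilon^{-3}$ episodes and $\epsilon^{-1}$ batches for accuracy $\epsilon$. Tan et al. (2025) obtain $\sqrt K$ regret with an actor updated in every episode.

We do not use Lemma 3.4 of OPORS, which fails for arbitrary critics and holding times. To see this, take $H=1$ and two actions, with the second as comparator. Use the critic $(1,0)$ for two one-episode updates, and then hold the critic $(0,1)$. The left side of that lemma is at least $K/2-3$, whereas its bound is $K\ln2/\alpha$.

**Techniques.** Several ingredients come from earlier work:

- Polynomial weights appear in Cesa-Bianchi & Lugosi (2003), and power-mean backups in Dam et al. (2020).
- Elimination follows Even-Dar et al. (2006). The batch sizes of Algorithm 1 adapt those of Cesa-Bianchi et al. (2013).
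- Total-variance bounds and variance weighting with monotone estimates follow Azar et al. (2017), He et al. (2023) and Agarwal et al. (2023).
- Estimator (2) is built from pairwise tests in the spirit of Birgé (2006).
- Foster et al. (2021) relate disagreement to the star number. Our passage from leave-one-out bounds to high probability follows Aden-Ali et al. (2023).

# B PROOF OF LEMMA 3.3

Put $\Psi_h=(\Phi_h')^p/\Phi_h^{p-1}$ and $\Psi_{H+1}=0$. By (1) and $q'\le qw'/w$,

$$\Phi_h=\rho\sum_ax_hw_h,\qquad \Psi_h\le\rho\sum_ax_h\frac{(w_h')^p}{w_h^{p-1}}.\tag{3}$$

Let $y=b_h'+P_h\Phi'_{h+1}$. We have $b_h'\le b_h^{1-1/p}(\gamma b_h+\sigma_h)^{1/p}$ and $\Phi'_{h+1}=\Phi_{h+1}^{1-1/p}\Psi_{h+1}^{1/p}$. Apply Hölder's inequality to the measure $P_h(\cdot\mid z)$ with one extra unit atom. This gives

$$y^p\le(b_h+P_h\Phi_{h+1})^{p-1}(\gamma b_h+\sigma_h+P_h\Psi_{h+1})\le w_h^{p-1}(\gamma b_h+\sigma_h+P_h\Psi_{h+1}).$$

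The map $t\mapsto t^p/w_h^{p-1}$ is increasing, and it is $p$-Lipschitz on $[0,w_h]$. Since $w_h'\le\min\{w_h,y+\chi_h\}$,

$$(w_h')^p/w_h^{p-1}\le\gamma b_h+\sigma_h+p\chi_h+P_h\Psi_{h+1}.$$

Substituting into (3) and using $w_h\ge b_h+P_h\Phi_{h+1}$ yields

$$\Psi_h-\gamma\Phi_h\le\rho\sum_ax_h\big[\sigma_h+p\chi_h+P_h(\Psi_{h+1}-\gamma\Phi_{h+1})\big].$$

Iterate over $h$. Since $\rho^H\le2$, $\sigma_h+p\chi_h\ge0$ and $\pi$ dominates $x$, we get

$$\Psi_1\le\gamma\Phi_1+2\,\mathbb E_\pi\sum_h(\sigma_h+p\chi_h).$$

The claim follows from $\Phi_1'=\Phi_1^{1-1/p}\Psi_1^{1/p}$. ∎

# C ANALYSIS FOR THEOREM 3.1

## C.1 PROOF OF THEOREM 3.1

**Good event.** The functions $w,q,\Phi$ only decrease, and $\Phi_h\le2H$. Hence all regression targets take values in $[0,H]$. Given earlier rounds and groups $h+1,\dots,H$, the step-$h$ targets are fixed and $Y_h$ is an i.i.d. sample.

In each completed round and at each step, apply Lemma E.1(a) to the three fits. Also apply Lemma 3.4 with $v=H^2$, for which $\omega_h\le\mathrm{wd}_{Y_h}(\cdot;\beta)+1/K$. With probability at least $1-\delta$, every fit has pointwise error at most $\omega_h$, and

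$$\mathbb E_\pi\omega_h\lesssim H\sqrt{D/m_t}.\tag{4}$$

When $m_t<D$, (4) follows directly from $\omega_h\le3H$. We work on this event, on which

$$P_h\Phi'_{h+1}+\omega_h\le\tilde w\le P_h\Phi'_{h+1}+9\omega_h.\tag{5}$$

**Invariants.** The following hold initially, and we show that each update preserves them.

1. $|Q_h-Q_h^*|\le w_h$ and $P_h\Phi_{h+1}\le w_h$.
2. $\mathcal A_h(s)$ contains every optimal action, and $|V_h-V_h^*|\le\Phi_h$.
3. Every active action has $V_h^*-Q_h^*\le4\Phi_h$.

Suppose they hold for the updated step $h+1$. Then $|f^2-Q_h^*|\le\omega_h+P_h\Phi'_{h+1}\le\tilde w$. Together with (5) and $\Phi'\le\Phi$, this proves the first invariant at step $h$.

An optimal action $a^*$ therefore survives elimination. Consequently $|V_h'-V_h^*|\le\max_{a\in\mathcal A_h'(s)}w_h'\le\Phi_h'$. Finally, the elimination rule shows that a surviving action $a$ has $V_h^*-Q_h^*\le2w_h'(s,a)+2w_h'(s,a^*)\le4\Phi_h'(s)$.

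Active actions satisfy $P_h\Phi_{h+1}\le w_h\le\Phi_h$. Thus the deployed policy obeys

$$V_1^*-V_1^\pi=\mathbb E_\pi\sum_h(V_h^*-Q_h^*)\le4H\Phi_1.\tag{6}$$

**Progress.** The deployed policy dominates $x$ because $\sum_aq_h^{p-1}\le\rho\Phi_h^{p-1}$. Apply Lemma 3.3 with $b=b'=\sigma=0$, $\gamma=0$ and $\chi=9\omega$. Let $\Phi^{(t)}$ be the value of $\Phi_1$ at the start of round $t$. By (4),

$$\Phi^{(t+1)}\le(\Phi^{(t)})^{1-1/p}\big(\Lambda/\sqrt{m_t}\big)^{1/p},$$

where $\Lambda=CpH^2\sqrt D\ge2H$ for an absolute constant $C$. The identity $(1-\frac1p)(1-y)+\frac1p(1-\frac y2)=1-\lambda y$ gives, by induction,

$$\Phi^{(t)}\le\Lambda M^{-(1-\lambda^{t-1})/2}.$$

By (6), each round has regret at most $4H^2m_t\Phi^{(t)}\le8H^2\Lambda\sqrt M$.

Once $t-1\ge2p\ln\log_2M$, we have $m_t\ge M/2$, and $2p$ further rounds exhaust the episodes. There are thus $O(p\log\log K)$ rounds. This proves the regret bound when $M=K/(pH)$. Otherwise $K\le4pH$, and the trivial bound $HK$ suffices. ∎

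## C.2 PROOF OF PROPOSITION 3.2

Take states $\{\mathrm{on},\mathrm{off}\}$, actions $\{0,1\}$ and $\mathcal F=[0,H+1]^{\mathcal S\times\mathcal A}$. Draw $\theta\in\{0,1\}^H$ uniformly. The state starts on and stays on as long as $a_h=\theta_h$. After a mismatch it stays off. The only reward is 1, received at step $H$ if all $H$ actions match.

Put $n=\lceil\log_2(4HK)\rceil$. Let $\mathcal E_i$ be the event that, for each $k\le i$, no episode of the $k$-th policy matches the first $kn$ bits.

Fix all random seeds, including $K$ episode seeds for each policy. The first $(i-1)n$ bits then determine whether $\mathcal E_{i-1}$ holds. On that event they also determine the $i$-th policy. Each episode seed specifies one action string that this policy plays while the state remains on, and the next $n$ bits are independent of these strings. Hence

$$\Pr(\mathcal E_{i-1}\setminus\mathcal E_i)\le K2^{-n}\le1/(4H).$$

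With at most $H/n$ policies, the probability that no reward is ever collected is at least $3/4$. Since $V_1^*=1$, the expected regret averaged over $\theta$ is at least $3K/4$. ∎

# D ANALYSIS FOR THEOREM 4.1

## D.1 PROOF OF LEMMA 4.2

The function $\Gamma(y)=y\ln(eB/y)$, with $\Gamma(0)=0$, is concave and increasing on $[0,B]$. Let $J_h(s)$ be the expected remaining sum of gaps when the policy is still exploring at $(h,s)$. Greedy actions have zero gap, so $J_h=\sum_ax_h(g_h+P_hJ_{h+1})$.

Assume inductively that $J_{h+1}\le\Gamma(\Phi_{h+1})$. Jensen's inequality gives $P_hJ_{h+1}\le\Gamma(w_h)$. Let $y_a=(q_h/\Phi_h)^p$, which is a probability vector. Whenever $y_a>0$, we have $g_h/w_h=1-q_h/w_h\le\ln(w_h/q_h)$. Therefore

$$J_h\le\frac{\Phi_h}\rho\sum_ay_a\ln\frac{eB}{q_h}=\frac{\Phi_h}\rho\Big(\ln\frac{eB}{\Phi_h}+\frac1p\sum_ay_a\ln\frac1{y_a}\Big)\le\frac{1+\ln\rho}\rho\,\Gamma(\Phi_h)\le\Gamma(\Phi_h).$$

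We used that the entropy of $y$ is at most $\ln A=p\ln\rho$ and that $\ln(eB/\Phi_h)\ge1$. ∎

## D.2 CONCENTRATION

Within a phase, $b,w,q,\Phi$ only decrease. The updates give, deterministically,

$$\zeta_h\le6H,\qquad \max\{4\zeta_h,1/K\}\le b_h\le w_h\le B,\qquad 1/K\le\Phi_h\le B.\tag{7}$$

The lower bound on $\Phi_h$ holds because a greedy action has $q_h=w_h$.

We intersect the following events over all steps and all completed rounds and phases.

- The event of Lemma 3.4, for each $Z_h$ and each $Y_h$.
- The event of Lemma E.1(b), for both fits on each $Y_h$. Their targets are fixed given the past, the main episodes and side groups $h+1,\dots,H$.
- The event of Lemma E.1(b) on each pooled dataset, for the targets $0$, $V_f$ and $V_f^2/H$. Here $V_f=\min\{\max_af(\cdot,a),H-h\}$ and $f$ ranges over $\mathcal C$.

The total failure probability is at most $11HK\mathcal N^3e^{-\iota}=\delta$. We work on the intersection from now on.

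## D.3 ONE PHASE

For a sufficiently large absolute constant $C_1$, define

$$\varepsilon_i=C_1\Big(\ell H\sqrt{D/(p2^i)}+\ell^3p^2H^4D/2^i\Big).$$

Then $\varepsilon_{i+1}\le\varepsilon_i\le2\varepsilon_{i+1}$ and $B\le\varepsilon_0$. Write $E(\pi)=\mathbb E_\pi\sum_h\zeta_h$. We prove by induction that phase $j$ starts with

$$|Q_h-r_h-P_hV_{h+1}|\le\zeta_h,\qquad |u_h-\mathbb V_hV_{h+1}|\le6H\zeta_h,\tag{8}$$

$$E(\pi)\le\tfrac{12}\kappa\big(G(\pi)+12\varepsilon_j\big)\quad\text{for every policy }\pi.\tag{9}$$

Both hold for $j=0$. Telescoping (8) gives, for every $\pi$,

$$|V_1-V_1^\pi-G(\pi)|\le E(\pi).\tag{10}$$

**Step 1: The uncertainty critic is valid.** Put $\chi_h=(4B/H)\,\mathrm{wd}_{Y_h}(\cdot;\beta)$. We claim that in every round

$$w_h\ge b_h+P_h\Phi_{h+1},\qquad w_h'\le b_h'+P_h\Phi'_{h+1}+\chi_h.\tag{11}$$

The first inequality holds after the reset. Whenever it holds,

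$$\mathbb V_h(H\Phi'_{h+1}/B)\le(H^2/B)P_h\Phi'_{h+1}\le H^2w_h/B,$$

so the proxies of $Y_h$ are valid. Lemma E.1(b) then gives $0\le(B/H)\hat w-P_h\Phi'_{h+1}\le\chi_h$. This proves the second inequality. Since $b'\le b$ and $\Phi'\le\Phi$, it also preserves the first.

We have $b_h+P_h\Phi_{h+1}\le w_h\le\Phi_h+g_h$. Telescoping and (7) give, for every $\pi$ and $h$,

$$4E(\pi)\le\mathbb E_\pi\sum_{k}b_k\le G(\pi)+\Phi_1,\qquad \mathbb E_\pi w_h\le G(\pi)+\Phi_1.\tag{12}$$

Now let $\pi$ be the deployed policy. Since $\ln(eBK)\le\ell$, Lemma 4.2 and (7) give $G(\pi)\le\ell\Phi_1$. Applying (10) and (12) to $\pi$ and to an optimal policy yields

$$V_1^*-V_1^\pi\le\tfrac54G(\pi)+\tfrac12\Phi_1\le2\ell\Phi_1.\tag{13}$$

**Step 2: The uncertainty contracts.** By telescoping and (8),

$$\mathbb E_\pi\sum_h\mathbb V_hV_{h+1}\le\mathbb E_\pi\sum_h\big[V_h^2-(P_hV_{h+1})^2\big]\le2H\big(H+G(\pi)+E(\pi)\big).$$

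With (8) and (12), this gives $\mathbb E_\pi\sum_hv_h\lesssim H^2+H^2\ell\Phi_1$. Lemma 3.4 and the Cauchy–Schwarz inequality then imply

$$\kappa\,\mathbb E_\pi\sum_h\mathrm{wd}_{Z_h}(\cdot;\beta/p)\lesssim\ell H\sqrt{\frac D{pm}}+\sqrt{\Phi_1\frac{\ell^3H^2D}{pm}}+\frac{\ell HD}m,$$

$$p\,\mathbb E_\pi\sum_h\chi_h\lesssim\sqrt{\Phi_1\frac{\ell^2p^2H^4D}m}+\frac{\ell pH^3D}m.$$

In stage $i$, AM–GM shows that twice the sum of the left sides, plus $2H/K$, is at most $0.1\Phi_1+\varepsilon_i$ once $C_1$ is large enough. Moreover, (9) gives $8E(\pi)\le0.1\Phi_1+0.1\varepsilon_i$. Hence

$$2\,\mathbb E_\pi\sum_h(\sigma_h+p\chi_h)\le0.2\Phi_1+1.1\varepsilon_i.$$

We check the remaining hypotheses of Lemma 3.3. Since $g\ge0$ and $w'\le w$, we have $q'\le qw'/w$. Also, $b'$ equals either $(1-1/p)b$ or $\min\{b,\sigma\}$, so $(b')^p\le b^{p-1}(b/e+\sigma)$. The lemma with $\gamma=1/e$, followed by weighted AM–GM, gives

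$$\Phi_1'\le\big(1-\tfrac1p\big)\Phi_1+\tfrac1p(0.6\Phi_1+1.2\varepsilon_i).$$

Equivalently, $\Phi_1'-3\varepsilon_i\le(1-0.4/p)(\Phi_1-3\varepsilon_i)$.

A stage that starts with $\Phi_1\le12\varepsilon_i$ therefore keeps that bound. After its $4p$ rounds,

$$\Phi_1\le(3+9e^{-1.6})\varepsilon_i\le6\varepsilon_i\le12\varepsilon_{i+1}.$$

Since $B\le\varepsilon_0$, we conclude that

$$\Phi_1\le12\varepsilon_i\ \text{throughout stage }i,\qquad \Phi_1\le12\varepsilon_{j+1}\ \text{at the end of the phase}.\tag{14}$$

**Step 3: The pooled fits are accurate.** Let $\bar b,\bar w,\bar\Phi$ be the final values in the phase. We show by backward induction that $|V_h^+-V_h|\le\bar\Phi_h$ and that the new estimates satisfy (8).

Suppose this holds at step $h+1$. For the values $b,w,\Phi$ of any round, (7), (8) and (11) give

$$4\mathbb V_hV_{h+1}^+\le8\mathbb V_hV_{h+1}+8HP_h\Phi_{h+1}\le8u_h+48H\zeta_h+8HP_h\Phi_{h+1}\le8u_h+12Hw_h.$$

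The map $y\mapsto y^2/H$ is 2-Lipschitz on $[0,H]$, and each target has variance at most $H^2$. The proxies are therefore valid for all three targets. By Lemma E.1(b), the error $\Delta$ of each fit has pooled distance at most $\beta$.

At most $p-1$ rounds can have $\mathrm{dist}_{Z_h}(\Delta)>\beta/p$. In every other round $\sigma_h\ge\kappa|\Delta|$, so $\min\{b_h,\kappa|\Delta|\}$ does not decrease. In an exceptional round it retains at least a fraction $1-1/p$ of its value. Initially $b_h\ge\kappa|\Delta|$. Hence

$$\bar b_h\ge(1-1/p)^{p-1}\kappa|\Delta|\ge\kappa|\Delta|/3,$$

which says that $|\Delta|\le\zeta_h^+$. Clipping cannot increase this error, so the first part of (8) follows. The error of $u_h^+$ is at most $2H\zeta_h^++4H\zeta_h^+$, which proves the second part.

Since $\zeta_h,\zeta_h^+\le\bar b_h/4$, we obtain $|Q_h^+-Q_h|\le\bar b_h+P_h\bar\Phi_{h+1}\le\bar w_h$. Thus $Q_h^+-V_h\le\bar w_h-g_h\le\bar\Phi_h$ for every action. At an action greedy for $Q_h$, we also get $V_h-V_h^+\le\bar w_h\le\bar\Phi_h$. This completes the backward induction.

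**Step 4: The next phase satisfies (9).** Let $G^+,E^+$ refer to the new estimates, and fix any policy. By (12), $E+E^+\le\frac12(G+\bar\Phi_1)$. Applying (10) to the old and new estimates gives

$$G\le G^++\bar\Phi_1+\tfrac12(G+\bar\Phi_1),$$

so $G\le2G^++3\bar\Phi_1$. By (12) and (14),

$$E^+\le\tfrac3\kappa(G+\bar\Phi_1)\le\tfrac{12}\kappa(G^++\bar\Phi_1)\le\tfrac{12}\kappa(G^++12\varepsilon_{j+1}).$$

This completes the induction over phases.

## D.4 PROOF OF THEOREM 4.1

Stage $i$ contains at most $8pH2^i$ episodes. By (13) and (14), its regret is

$$\lesssim pH2^i\ell\varepsilon_i\lesssim\ell^2H^2\sqrt{Dp2^i}+\ell^4p^3H^5D.$$

This also covers an unfinished round, whose policy was computed from completed rounds.

Let $J$ be the last phase started. If $J\ge1$, then $8pH2^{J-1}\le K$. There are thus $O(\log^2K)$ stages, each deploying at most $4p$ policies. Summing over $0\le i\le j\le J$ gives

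$$\mathrm{Regret}(K)\lesssim\ell^2H^2\sqrt{Dp2^J}+\ell^6p^3H^5D\lesssim\ell^2\sqrt{DH^3K}+\ell^6p^3H^5D.$$

When $J=0$, the first term of the middle expression is absorbed by the second. ∎

# E SUPPORTING LEMMAS

**Lemma E.1** (Regression). *Fix $V:\mathcal S\to[0,H]$ and let $f^*=r_h+P_hV$. Consider $n\le K$ transitions such that, given the past and $(z_j,v_j)$, the state $s_j'$ has law $P_h(\cdot\mid z_j)$.*

*(a) With probability at least $1-\mathcal Ne^{-\iota}$, the least-squares fit $\hat f$ satisfies $\sum_j(\hat f-f^*)(z_j)^2\le H^2\beta$.*

*(b) With probability at least $1-\mathcal N^2e^{-\iota}$, the following implication holds: if $v_j\ge\mathbb V_hV(z_j)$ for all $j$, then $\mathrm{dist}_Z(\mathrm{Fit}(Z,V)-f^*)\le\beta$.*

*Proof.* Let $\xi_j=V(s_j')-P_hV(z_j)$ and $\|\Delta\|^2=\sum_j\Delta(z_j)^2$.

(a) Hoeffding's lemma and a union bound give $\sum_j\xi_j\Delta(z_j)\le\|\Delta\|^2/8+H^2\iota$ for all $\Delta\in\mathcal C-f^*$. For $\hat\Delta=\hat f-f^*$, optimality gives $\|\hat\Delta\|^2\le2\sum_j\xi_j\hat\Delta(z_j)$. Passing to the nearest cover element yields

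$$\|\hat\Delta\|^2\le\tfrac12\|\hat\Delta\|^2+\tfrac12+2H^2\iota+2H,$$

which proves the claim.

(b) For $\Delta\in\mathcal C-\mathcal C$, let $\tau_j=\Delta(z_j)/(v_j+H|\Delta(z_j)|)$. Then $|\tau_j\xi_j|\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$, applied to $y=\tau_j\xi_j/4$, gives an exponential supermartingale. With the stated probability, every such $\Delta$ satisfies

$$\sum_j\tau_j\xi_j\le\tfrac14\sum_j\tau_j^2\,\mathbb V_hV(z_j)+4\iota.$$

If the proxies are valid, then $\tau_j^2\mathbb V_hV(z_j)\le\tau_j\Delta(z_j)$. The objective in (2) is then at most $4\iota+1$ at the cover element $\bar f$ nearest to $f^*$, and hence also at the minimizer $\hat f$.

Test $\hat f$ with $\Delta=\bar f-\hat f$, test $\bar f$ with $-\Delta$, and add the two inequalities. This gives $\frac12\mathrm{dist}_Z(\Delta)\le8\iota+2$. Each summand of $\mathrm{dist}_Z$ is $1/H$-Lipschitz in $\Delta(z_j)$, so replacing $\bar f$ by $f^*$ adds at most 1. ∎

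**Lemma E.2** (Leave-one-out widths). *Let $Z$ have size $n\le K$, and let $Z_{-i}$ omit its $i$-th element. For $R>0$,*

$$\sum_i\mathrm{wd}_{Z_{-i}}(z_i;R)\lesssim\sqrt{\mathfrak s\ell R\sum_jv_j}+\mathfrak sH(1+\ell R).$$

*Proof.* Fix $\eta\ge1/K$, and let $I$ be the set of indices whose width lies in $(\eta,2\eta]$. For $i\in I$, choose $\Delta_i$ with $|\Delta_i(z_i)|>\eta$ and $\mathrm{dist}_{Z_{-i}}(\Delta_i)\le R$. Keep each $j\in I$ independently with probability

$$k_j=\big(1+2R(v_j+H\eta)/\eta^2\big)^{-1}.$$

Every real $y$ satisfies $\min\{y^2,\eta^2\}\le(v_j+H\eta)\,y^2/(v_j+H|y|)$. Consequently,

$$\mathbb E\sum_{\text{kept }j\ne i}\min\{\Delta_i(z_j)^2,\eta^2\}\le\eta^2/2.$$

With probability at least $1/2$ this sum is below $\eta^2$. In that case $z_i$ is $\eta$-independent of the other kept points. This event is independent of whether $i$ is kept. At most $\mathfrak s$ kept points have this property, so $\sum_{i\in I}k_i\le2\mathfrak s$.

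By Cauchy–Schwarz, $|I|^2\le2\mathfrak s\sum_{i\in I}1/k_i$. Solving this quadratic inequality gives

$$\eta|I|\le2\mathfrak s(\eta+2RH)+2\sqrt{\mathfrak sR\sum_{i\in I}v_i}.$$

Sum over the at most $\ell$ scales $\eta=2^k/K\le2H$ and apply Cauchy–Schwarz again. Widths of at most $1/K$ contribute at most 1. ∎

**Proof of Lemma 3.4.** Let $X_i\in[0,L]$ be adapted, with conditional means $\bar X_i$. Each of the inequalities

$$\sum X_i\le2\sum\bar X_i+L\iota,\qquad \sum\bar X_i\le2\sum X_i+2L\iota\tag{15}$$

holds with probability at least $1-e^{-\iota}$. They follow from $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

Take $X_i=\mathrm{wd}_{(z_1,\dots,z_{i-1})}(z_i;c\beta)\in[0,2H]$ for $n/2<i\le n$. Widths decrease as data are added. In the forward filtration, each conditional mean is therefore at least $\mathbb E_\mu\mathrm{wd}_Z(\cdot;c\beta)$.

Next reveal the sample in reverse order, starting from its unordered multiset. Given $z_{i+1},\dots,z_n$ and the multiset of the first $i$ points, $z_i$ is uniform on that multiset. The conditional mean of $X_i$ is then at most $U/i$, where $U$ is the bound of Lemma E.2 for the whole sample with $R=c\beta$.

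Apply the second inequality of (15) forward and the first backward. Since $\sum_{n/2<i\le n}1/i\le1$,

$$n\,\mathbb E_\mu\mathrm{wd}_Z(\cdot;c\beta)\lesssim U+H\iota.$$

A third use of (15) gives $\sum_jv(z_j)\le2n\mathbb E_\mu v+H^2\iota$. Hence $U+H\iota\lesssim\sqrt{cDn\,\mathbb E_\mu v}+DH$, and dividing by $n$ completes the proof. ∎
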